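# Limits of Active Learning for Gaussian Kernel Models with Random Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance-weighted active learning tolerates misspecified models, but it has a larger variance than classical optimal design. We ask how much either method can achieve with $p$ Gaussian kernels of width $s$ centered at independent random templates. The input dimension $d$ is fixed and $p\to\infty$. For $p^{-1/d}\ll s\ll p^{-1/(2d)}$, and for any template density that vanishes wherever the test density does, we find the leading variance constants of both methods and show that they coincide. If the templates follow the test density, the common constant is that of passive learning. Under Gaussian noise, no sequential design and no estimator can then improve on it in the minimax sense, even for a correctly specified model. An example with uniform densities on a cube shows that neither exponent can be improved. In that example, importance weighting costs an asymptotic factor of exactly $2^d$ when $s\ll p^{-1/d}$.

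## 1 Introduction and Problem Formulation

Consider learning a function $f$ on $\mathbb R^d$ from $n$ observations $y_i=f(x_i)+\epsilon_i$, where the noise is i.i.d. with mean zero and variance $\sigma^2$. The learner chooses the inputs. Given a known test density $w$, the generalization error is

$$G=\mathbb E\int(\widehat f-f)^2\,w\,dx .$$

We use the model

$$V=\operatorname{span}\{\varphi_1,\dots,\varphi_p\},\qquad \varphi_j(x)=\exp\left(-\frac{|x-t_j|^2}{2s^2}\right),$$

whose *templates* $t_j$ are drawn independently from a density $\nu$. The learner sees them before choosing any input.

Sugiyama [11] proposed an active learning method based on weighted least squares (WLS) and tested it with this model. His templates were drawn from the unlabeled inputs, which corresponds to $\nu=w$. The method beat passive learning on all eight benchmarks, but lost on three of them to the classical method based on ordinary least squares (OLS). This raises two questions. How much variance must be paid for robustness? How much better than passive learning could any method be?

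We show that the answers depend on the kernel width. In an explicit range of widths, robustness is asymptotically free, and for $\nu=w$ there is asymptotically nothing to gain from choosing the inputs. We then give examples on both sides of this range.

Throughout, $d,w,\nu$ are fixed and $s=s_p$. Limits as $p\to\infty$ are in probability over the templates. All proofs are in the appendix.

## 2 Existing Active Learning Methods

Write $\varphi=(\varphi_1,\dots,\varphi_p)^\top$. For a *design*, that is, a probability measure $\xi$ on $\mathbb R^d$, put

$$M(\xi)=\int\varphi\varphi^\top d\xi,\qquad U=\int\varphi\varphi^\top w\,dx,\qquad K(x)=\varphi(x)^\top U^{-1}\varphi(x).$$

The matrix $U$ is almost surely invertible, because the $\varphi_j$ are analytic and linearly independent.

For a fixed model and $n\to\infty$, the variance of OLS is asymptotic to $\sigma^2\operatorname{tr}(UM(\xi)^{-1})/n$. The classical method [5] therefore has the optimal constant

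$$A=\inf_\xi\operatorname{tr}\big(UM(\xi)^{-1}\big),$$

where the infimum is over designs with invertible $M(\xi)$.

WLS draws inputs from a density $q$ and uses the weights $w/q$. Its constant is $\int Kw^2/q\,dx$. By the Cauchy–Schwarz inequality the best choice is $q\propto w\sqrt K$ (see Wiens [14]), which gives

$$W=\left(\int\sqrt K\,w\,dx\right)^2 .$$

Passive learning, $q=w$, has constant $p$. Together with the Gauss–Markov theorem, this shows

$$A\le W\le p .$$

If $f$ departs from $V$ by a term of size $\delta$, the analysis in [11] justifies the OLS criterion for $\delta=o(n^{-1/2})$ and the WLS criterion for $\delta=o(1)$. Thus $W/A$ is the price of the wider guarantee. The following standard fact shows that $A$ also limits every other method.

**Proposition 1** *Fix the templates and let the noise be Gaussian. For every $n$, every rule that chooses inputs in $\mathbb R^d$, possibly sequentially and at random, and every estimator,*

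$$\sup_{f\in V}G\ge\sigma^2A/n .$$

Optimal designs for growing models have been studied mainly for polynomials [9, 2]. Gorodetsky and Marzouk [6] study integrated-variance designs for Gaussian process regression. For Hölder classes, active learning is known not to improve the *rate* of convergence [3]. These results do not determine the constants $A$ and $W$ for random templates, and we know of no earlier result that does.

## 3 Analysis of Models with Overlapping Kernels

### 3.1 A Sharp Lower Bound

The typical spacing of the templates is of order $p^{-1/d}$. We consider widths between this spacing and its square root:

$$s\,p^{1/d}\to\infty,\qquad s^2p^{1/d}\to0. \tag{1}$$

**Theorem 2** *Let $w$ and $\nu$ be probability densities on $\mathbb R^d$ with $\nu=0$ almost everywhere on $\{w=0\}$. Put $\rho=\int\sqrt{w\nu}\,dx$. Under (1),*

$$\frac Ap\to\rho^2,\qquad \frac Wp\to\rho^2,\qquad \int\left|\frac{Kw}{p}-\nu\right|dx\to0 .$$

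*Moreover, the optimal training density for WLS converges in $L^1$ to $\sqrt{w\nu}/\rho$.*

The densities need not be smooth, bounded or compactly supported. The theorem says that a learner who trusts the model, and may repeat observations at arbitrary points, gains nothing at leading order over importance weighting. Taking $\nu=w$ gives $\rho=1$, so Proposition 1 yields the following.

**Corollary 3** *Suppose that $\nu=w$, that (1) holds, and that the noise is Gaussian. Fix $\varepsilon>0$. With probability tending to one over the templates, every active learning method satisfies, for every $n$,*

$$\sup_{f\in V}G\ge(1-\varepsilon)\,\sigma^2p/n .$$

Since $p$ is the constant of passive learning, the bound is sharp when $n\to\infty$ first and then $p\to\infty$.

### 3.2 Structure of the Random Model

We prove Theorem 2 by showing that, apart from $o(p)$ dimensions, $V$ behaves locally like a space of band-limited functions. The link between wide Gaussians and band-limited functions is known for centers whose exponentials form a Riesz basis [1]. Polynomial spaces also have a local band-limited description [8].

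Independent random centers do not have uniform Riesz bounds. Already for $d=1$, the smallest singular value of a random $N\times N$ Fourier matrix is typically at most $Ne^{-c\sqrt N}$ [13]. We instead bound the *number* of small singular values.

**Lemma 4** *Let $r$ be a positive integer and let $\Omega\subset\mathbb Z^d\cap[-r,r]^d$ have $N$ elements. Let $t_1,\dots,t_N$ be independent and uniform on $[0,1)^d$, and put*

$$F(t)=N^{-1/2}\big(e^{2\pi i\,\omega\cdot t_j}\big)_{\omega\in\Omega,\ j\le N}.$$

*For every integer $m\ge1$, every $y>0$ and every $\theta\in(0,1)$, the expected fraction of singular values of $F(t)$ below $\theta$ is at most*

$$\sqrt{\frac{m^d}{N}}+\frac{2d}{my}+\frac{1+2dry}{\log(1/\theta)}. \tag{2}$$

If $r=O(N^{1/d})$, this fraction can be made small, for large $N$, with a threshold $\theta$ independent of $N$. This is why $sp^{1/d}$ may diverge arbitrarily slowly in (1).

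Now let $Q=[0,1)^d$, and let $r$ be the largest integer for which $\Omega=\{\omega\in\mathbb Z^d:|\omega|\le r\}$ has $N\le p$ elements. Then $N\sim p$ and $r\asymp p^{1/d}$. Let $B$ be the space of real trigonometric polynomials on $Q$ with frequencies in $\Omega$, extended by zero outside $Q$.

**Lemma 5** *Suppose that $\nu$ is uniform on $Q$ and that (1) holds. There are a random subspace $Z\subset B$ with $\dim Z/p\to1$ and a linear map $T:Z\to V$ such that, uniformly in $f\in Z$,*

$$\sup_{x\in\mathbb R^d}|Tf(x)-f(x)|\le o(\sqrt p)\,\|f\|_{L^2}.$$

The bound must hold at every point, because a design could concentrate on any exceptional set.

## 4 Examples

We now leave the range (1), taking both $w$ and $\nu$ to be uniform on $Q$.

**Theorem 6** *Let $w=\nu=1_Q$ and put $\tau_p=ps^d$.*

*(a) If $\tau_p\to0$, then*

$$\frac{A}{p\tau_p}\to\pi^{d/2},\qquad \frac{W}{p\tau_p}\to2^d\pi^{d/2}.$$

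*(b) If $\tau_p\to\tau\in(0,\infty)$, there is $c=c(d,\tau)>0$ such that $W\le(1-c)p$ with probability tending to one.*

*(c) If $s^2p^{1/d}\to\infty$, then*

$$\frac Wp\le\beta^d+o_P(1),\qquad \beta=\frac1\pi\left(\int_0^1\frac{du}{(u(1-u))^{1/4}}\right)^2\approx0.914 .$$

**Narrow kernels:** In case (a), both active methods beat passive learning by an unbounded factor. OLS can observe each kernel at its peak, whereas WLS spreads its observations over the whole kernel. The resulting price is $W/A\to2^d$. Case (b) shows that some gain survives at every finite level of overlap.

**Wide kernels:** In case (c), the model is close to a polynomial space. For a fixed set of centers and $s\to\infty$, this phenomenon is the flat limit of radial basis functions [4]. Polynomials have large variance near the boundary, and active learning can exploit this. Fixed widths, such as the one used in [11], fall in this case as $p\to\infty$.

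## 5 Conclusions

For widths in the range (1), and templates supported where the test density is positive, importance-weighted active learning attains the smallest possible leading variance constant. Its gain over passive learning comes entirely from the mismatch between the template and test densities. The uniform example shows that both exponents in (1) are sharp.

Our results give no rate of convergence, so they do not predict the errors at the particular values $p=50$, $d=8$ of [11]. In cases (b) and (c) we proved only upper bounds. The boundary case $s^2p^{1/d}\asymp1$ remains open.

## Appendix: Proofs

Unmarked function norms are in $L^2(\mathbb R^d)$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $d$.

### A. Basic Tools

**Proof of Proposition 1.** Choose a basis with $U=I$, and give the coefficients the prior $N(0,(\sigma^2/\eta)I)$. The sampling rule contributes no parameter-dependent factor to the likelihood. The posterior covariance is therefore

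$$\sigma^2\Big(\sum_i\varphi(x_i)\varphi(x_i)^\top+\eta I\Big)^{-1}=\frac{\sigma^2}{n+\eta}M(\xi)^{-1},\qquad \xi=\frac{\sum_i\delta_{x_i}+\eta\,w\,dx}{n+\eta}.$$

Hence the Bayes risk is at least $\sigma^2A/(n+\eta)$. Let $\eta\to0$. ∎

We use three elementary facts. The first is a form of Elfving duality [10].

**(F1)** *Suppose that $\psi_j\in V$ satisfy $\sum_j\psi_j^2\le1$ everywhere, and that $e_j\in L^2(\mathbb R^d)$ have Gram matrix at most $I$. Then $\sqrt A\ge\sum_j\langle\sqrt w\,\psi_j,e_j\rangle$.*

Fix $\xi$ and an $L^2(\xi)$-orthonormal basis $u_i$ of $V$. Write $\psi_j=\sum_ic_{ij}u_i$, so that $\sum c_{ij}^2\le1$. By the Cauchy–Schwarz and Bessel inequalities, the square of the sum is at most $\sum_i\|\sqrt w\,u_i\|^2=\operatorname{tr}(UM(\xi)^{-1})$.

**(F2)** *If $V'\subset V$ has codimension $m$ and constants $A',W'$, then*

$$0\le\sqrt A-\sqrt{A'}\le\sqrt m,\qquad 0\le\sqrt W-\sqrt{W'}\le\sqrt m .$$

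Extend an $L^2(w)$-orthonormal basis of $V'$ to one of $V$. Then $K=K'+K''$ with $K''\ge0$ and $\int K''w=m$, which gives the claim for $W$. For $A$, the information matrix $M'$ of $V'$ is a principal submatrix of $M$. Eigenvalue interlacing gives

$$\operatorname{tr}M'^{-1}\le\operatorname{tr}M^{-1}\le\operatorname{tr}M'^{-1}+m/\lambda_{\min}(M).$$

Thus $A'\le A$. Mixing a design for $V'$ with a fraction $\gamma$ of $w$ gives $A\le A'/(1-\gamma)+m/\gamma$. Now optimize over $\gamma$.

For a finite-dimensional $E\subset L^2(\mathbb R^d)$, let $P_E$ be the orthogonal projection onto $E$, and let $k_E$ be the sum of the squares of an orthonormal basis. In particular,

$$k_{\sqrt wV}=Kw,\qquad \sqrt W=\big\langle\sqrt{Kw},\sqrt w\big\rangle. \tag{3}$$

**(F3)** *If $f_j$ is an orthonormal basis of $E'$, then*

$$\big\|\sqrt{k_E}-\sqrt{k_{E'}}\big\|^2\le\|P_E-P_{E'}\|_{HS}^2=\dim E-\dim E'+2\sum_j\operatorname{dist}(f_j,E)^2 .$$

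The inequality holds because $\sqrt{k_E(x)}$ is the norm of the integral kernel $P_E(x,\cdot)$. The equality follows by expanding the Hilbert–Schmidt norm.

### B. Proof of Lemma 4

We first bound the small singular values for a perturbed determinantal point process. We then couple that process with independent points.

**Step 1: a determinant bound.** Translating $\Omega$ does not change the singular values, so assume $\Omega\subset[0,2r]^d$. The polynomial $D(z)=\det(z_j^\omega)$ in $dN$ complex variables is homogeneous of degree at most $2drN$. Write $\mathrm e(a)$ for the coordinatewise exponential $e^{2\pi ia}$.

Draw $a=(a_1,\dots,a_N)$ on the torus with joint density $|D(\mathrm e(a))|^2/N!$. This is a projection determinantal process with constant intensity $N$. Its number of points in any measurable set is distributed as a sum of independent Bernoulli variables [7], so the variance of that number is at most its mean. Nonnegativity of relative entropy gives

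$$\mathbb E\log|D(\mathrm e(a))|^2\ge\log N!\ge N\log N-N .$$

Obtain $a'$ by adding to each of the $dN$ coordinates an independent variable on $\mathbb R/\mathbb Z$ with the Poisson kernel as its density:

$$P_y(u)=\frac{\sinh y}{\cosh y-\cos2\pi u}.$$

Since $\log|D|$ is subharmonic in each variable,

$$\mathbb E\big[\log|D(\mathrm e(a'))|\ \big|\ a\big]\ge\log|D(e^{-y}\mathrm e(a))|\ge\log|D(\mathrm e(a))|-2dryN .$$

The singular values $\lambda_j$ of $F(a')$ therefore satisfy $\mathbb E\sum\log\lambda_j\ge-N/2-2dryN$. Also $\sum\lambda_j^2=N$, so $\sum\log_+\lambda_j\le N/2$. Hence

$$\mathbb E\sum_j\log_+(1/\lambda_j)\le(1+2dry)N .$$

The expected fraction of the $\lambda_j$ below $\theta$ is thus at most the last term of (2).

**Step 2: coupling.** Let $b_1,\dots,b_N$ be independent uniform points. Perturbing them in the same way gives points $b'_j$ that are again independent and uniform.

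Divide the torus into $m^d$ equal cubes. Within each cube, pair as many points of $a$ with points of $b$ as possible, and then pair the leftover points arbitrarily. Both counts in a cube have mean $N/m^d$ and variance at most $N/m^d$. The expected number of leftover pairs is therefore at most $\sqrt{Nm^d}$.

The density $P_y$ is unimodal, with $\max P_y-\min P_y=2/\sinh y\le2/y$. Shifting it by $h$ moves it by at most $2|h|/y$ in total variation distance. So the perturbations of two points in the same cube can be coupled to coincide, except with probability at most $2d/(my)$.

Use these couplings independently across pairs, given $a$ and $b$. After reordering, the expected fraction of columns in which $F(a')$ and $F(b')$ differ is at most the sum of the first two terms of (2). Changing one column changes the number of singular values below $\theta$ by at most one. ∎

### C. Proof of Lemma 5

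We use only the first $N$ templates. Let $\gamma_s$ be the $N(0,s^2I)$ density. For $v\in\mathbb R^N$ put

$$g_v=\sum_jv_j\gamma_s(\cdot-t_j)\in V,\qquad \widehat v(\omega)=\sum_jv_je^{-2\pi i\,\omega\cdot t_j}.$$

The periodization of $g_v$ has Fourier coefficients $e^{-2\pi^2s^2|\omega|^2}\widehat v(\omega)$. Write its restriction to $Q$ as $f_v+u_v$, where $f_v\in B$ and $u_v$ contains the frequencies $|\omega|>r$. Define

$$H(v)=\sum_{|\omega|>r}(|\omega|/r)^{2d}\,e^{-4\pi^2s^2|\omega|^2}\,|\widehat v(\omega)|^2 .$$

By (1), we eventually have $sr\ge1$ and $s\le1$. The quadratic form $H$ then has trace at most

$$Ne^{-4\pi^2s^2r^2}\sum_{|\omega|>r}(|\omega|/r)^{2d}e^{1-|\omega|^2/r^2}\le CN^2e^{-4\pi^2s^2r^2}.$$

Fix $\varepsilon\in(0,1/2)$. Apply Lemma 4 with $m=\lceil(\varepsilon^2N)^{1/d}\rceil$ and $y=1/(\varepsilon m)$. Since $ry$ stays bounded, there is $\theta=\theta(d,\varepsilon)>0$ for which (2) is at most $C\varepsilon$ for all large $N$. Because $\Omega$ is symmetric, $F^*F$ is real. Restrict $v$ by four sets of real linear conditions:

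1. $v$ is orthogonal to the eigenvectors of $F^*F$ with eigenvalue below $\theta^2$.
2. $\widehat v(\omega)=0$ for $(1-\varepsilon)r<|\omega|\le r$.
3. $v$ is orthogonal to the leading $\lceil\varepsilon N\rceil$ eigenvectors of $H$.
4. $v_j=0$ whenever $t_j$ is within distance $\varepsilon$ of $\partial Q$.

For large $N$, the expected number of conditions is at most $C\varepsilon N$.

Conditions 1 and 2 give

$$\|f_v\|^2\ge\theta^2Ne^{-4\pi^2s^2(1-\varepsilon)^2r^2}|v|^2. \tag{4}$$

Condition 3 gives $H(v)\le C\varepsilon^{-1}Ne^{-4\pi^2s^2r^2}|v|^2$. Since $\sum_{|\omega|>r}(r/|\omega|)^{2d}\le CN$, the Cauchy–Schwarz inequality and (4) yield

$$\|u_v\|_\infty^2\le CN\,H(v)\le\frac{CN}{\varepsilon\theta^2}\,e^{-4\pi^2\varepsilon s^2r^2}\|f_v\|^2 .$$

This is $o(p)\|f_v\|^2$, because $sr\to\infty$.

It remains to undo the periodization. By condition 4, both inside and outside $Q$, the difference $g_v-f_v-u_v$ involves only values $\gamma_s(z)$ with $|z|\ge\varepsilon$. For such $z$ we have $\gamma_s(z)\le s^{-d}e^{-\varepsilon^2/(4s^2)}e^{-|z|^2/4}$. Summing over templates and lattice translates, and using $\sum|v_j|\le\sqrt N|v|$ with (4), we get

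$$\|g_v-f_v-u_v\|_\infty\le\frac{C}{\theta s^d}\exp\left(2\pi^2s^2r^2-\frac{\varepsilon^2}{4s^2}\right)\|f_v\| .$$

This is $o(1)\|f_v\|$, because $s^2r\to0$ implies $s^2r^2=o(s^{-2})$.

By (4), the map $v\mapsto f_v$ is injective on the restricted space. Let $Z$ be its image and put $Tf_v=g_v$. The error factors above are deterministic, so letting $\varepsilon\to0$ sufficiently slowly proves the lemma. ∎

### D. Proof of Theorem 2

**Step 1: step densities.** Fix $\varepsilon>0$. Choose a density $\nu_0$ with $\int|\nu-\nu_0|\le\varepsilon$ that is a positive constant on each of finitely many disjoint half-open cubes and vanishes elsewhere. Let $V_0$ be the model with templates drawn from $\nu_0$, and define $A_0,K_0$ accordingly.

Condition on which templates fall in each cube, and apply Lemma 5 to each cube after rescaling. Taking direct sums gives spaces $Z\subset B$, both of dimension $p-o_P(p)$, and a map $T:Z\to V_0$ with the error bound of Lemma 5. The function $k_B$ is constant on each cube, and $k_B/p\to\nu_0$ uniformly.

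Let $b_j$ be an orthonormal basis of $B$. For a fixed bounded measurable function $g$, put

$$z_j=P_Z(gb_j),\qquad v_j=Tz_j\in V_0 .$$

Applying the bound on $T$, and the bound $f^2\le k_B\|f\|^2$ for $f\in B$, to linear combinations with unit coefficient vectors gives

$$\sup_x\sum_j(v_j-z_j)^2=o_P(p),\qquad \sum_jz_j^2\le\|g\|_\infty^2\,k_B. \tag{5}$$

We claim that

$$\int\sum_j(v_j-gb_j)^2\,w\,dx=o_P(p). \tag{6}$$

On a single cube, rescaled to $Q$, computing in the exponential basis gives

$$\|(I-P_B)gP_B\|_{HS}^2=\sum_{\zeta\in\mathbb Z^d}|\widehat g(\zeta)|^2\,\#\{\omega\in\Omega:\omega+\zeta\notin\Omega\}.$$

This is $o(|\Omega|)$ by dominated convergence. Replacing $I-P_B$ by $I-P_Z$ adds at most $\|g\|_\infty^2(\dim B-\dim Z)$. Thus $\Delta=p^{-1}\sum_j(z_j-gb_j)^2$ satisfies $\int\Delta\,dx\to0$. By (5), $\Delta$ is also uniformly bounded. Splitting the integral at a large level of $w$ gives $\int\Delta\,w\,dx\to0$. With the first part of (5), this proves (6).

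**Step 2: the lower bound.** Take $g=\nu_0^{-1/2}$ on the cubes and $g=0$ elsewhere. Since $Z$ is a direct sum over the cubes, multiplication by $g$ commutes with $P_Z$. So $\sum z_j^2\le g^2k_B$, and (5) gives

$$\sup_x\sum_jv_j^2\le p+o_P(p).$$

By (6) and the Cauchy–Schwarz inequality,

$$\sum_j\langle\sqrt w\,v_j,b_j\rangle=\int\sqrt w\,g\,k_B\,dx+o_P(p)=p\int\sqrt{w\nu_0}\,dx+o_P(p).$$

Normalizing the $v_j$ and applying (F1) yields

$$\sqrt{A_0/p}\ge\int\sqrt{w\nu_0}\,dx-o_P(1). \tag{7}$$

**Step 3: the variance function.** The hypothesis on $\nu$ gives $\int_{\{w=0\}}\nu_0\le\varepsilon$. Choose $\eta>0$ with $\int_{\{w<\eta\}}\nu_0\le2\varepsilon$, and now take $g=w^{-1/2}1_{\{w\ge\eta\}}$. Then

$$b_j-\sqrt w\,v_j=1_{\{w<\eta\}}b_j+\sqrt w\,(gb_j-v_j).$$

By (6), $\sum_j\operatorname{dist}(b_j,\sqrt wV_0)^2\le2\varepsilon p+o_P(p)$. Hence (F3) gives

$$\big\|\sqrt{K_0w/p}-\sqrt{\nu_0}\big\|\le2\sqrt\varepsilon+o_P(1). \tag{8}$$

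**Step 4: general densities.** Couple the templates of $V$ and $V_0$ so that each pair differs with probability at most $\varepsilon/2$, independently across pairs. With probability tending to one, the two models share a subspace of codimension at most $\varepsilon p$. On this event, (F2) and (F3) give

$$|\sqrt A-\sqrt{A_0}|\le\sqrt{\varepsilon p},\qquad \big\|\sqrt{Kw}-\sqrt{K_0w}\big\|\le\sqrt{2\varepsilon p}.$$

Also $\|\sqrt\nu-\sqrt{\nu_0}\|\le\sqrt\varepsilon$. Since $\varepsilon$ is arbitrary, (7) and (8) imply

$$\sqrt{A/p}\ge\rho-o_P(1),\qquad \big\|\sqrt{Kw/p}-\sqrt\nu\big\|\to0 .$$

The second statement gives $Kw/p\to\nu$ and $w\sqrt{K/p}\to\sqrt{w\nu}$ in $L^1$. Therefore $W/p\to\rho^2$. Since $\rho>0$, the optimal training density converges as claimed. Finally, $A\le W$ gives $A/p\to\rho^2$. ∎

### E. Proof of Theorem 6

**Part (a).** Write $\tau=\tau_p$, and put $L=\tau^{-1/(4d+8)}\to\infty$ and $a=\|\varphi_j\|^2=\pi^{d/2}s^d$. We must show that $A\sim p^2a$ and $W\sim2^dp^2a$.

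Join two templates if their distance is at most $Ls$. Delete all components with three or more templates, and all pairs at distance less than $s/L$. A given template is deleted with probability $O(\tau^2L^{2d}+\tau L^{-d})=o(\tau)$. By (F2), the deletion changes $\sqrt A$ and $\sqrt W$ by $o_P(\sqrt{p\tau})=o_P(p\sqrt a)$.

We may therefore work with the remaining singletons and pairs. The number of pairs is $O_P(p\tau L^d)=o_P(p/L^4)$. Call a singleton *regular* if its distance from $\partial Q$ is at least $\sqrt s$. There are $p-o_P(p)$ regular singletons. Uniformly over them,

$$\int_Q\varphi_j^2\sim a,\qquad\int_Q\varphi_j\sim2^{d/2}a .$$

Let $\Phi=(\varphi_j(t_i))$, and let $U_0,\Phi_0$ be the block-diagonal parts of $U,\Phi$, with one block for each component. Different components are more than $Ls$ apart. Summing Gaussian tails along rows therefore gives

$$\|U-U_0\|_{op}\le Cae^{-L^2/4},\qquad\|\Phi-\Phi_0\|_{op}\le Ce^{-L^2/4}.$$

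The separation within pairs gives $\Phi_0\succeq cL^{-2}I$. We claim that also $U_0\succeq caL^{-2}I$. For $s\le1/2$, each template $t_1$ is a vertex of a cube of side $s$ inside $Q$, on which $\varphi_1\ge e^{-d/2}$. So every singleton block is at least $ca$. For a pair, rescale this cube to unit size. The ratio $\varphi_2/\varphi_1$ becomes a multiple of $e^{u\cdot x}$ with $|u|\ge1/L$. The squared $L^2$ distance from the constant $1$ to the span of this exponential is

$$1-\prod_{i=1}^d\frac{\tanh(u_i/2)}{u_i/2}\ge cL^{-2}.$$

Thus $\int_Q(\alpha_1\varphi_1+\alpha_2\varphi_2)^2\ge caL^{-2}\alpha_1^2$. The same bound holds with $\alpha_2$, which proves the claim.

It follows that $U=(1+o(1))U_0$ and $\Phi^2=(1+o(1))\Phi_0^2$ as quadratic forms. The uniform design on the remaining templates now gives

$$A\le p\operatorname{tr}(U\Phi^{-2})\le(1+o(1))\,p\,\big(pa+CaL^4\cdot\#\text{pairs}\big)=(1+o_P(1))\,p^2a .$$

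Summed over the regular singletons, $\sum\varphi_j^2\le1+o(1)$ everywhere. Their normalized restrictions $1_Q\varphi_j/\sqrt a$ have Gram matrix at most $(1+o(1))I$. So (F1) gives the matching bound $\sqrt A\ge(1-o_P(1))\,p\sqrt a$.

For $W$, we have $K=(1+o(1))\sum_bK_b$ uniformly, where $K_b$ is the variance function of block $b$ alone. The integral $\int_Q\sqrt{K_b}$ is asymptotic to $2^{d/2}\sqrt a$ for a regular singleton. It is $O(\sqrt a)$ for any other singleton and $O(L\sqrt a)$ for a pair. Subadditivity of the square root gives

$$\sqrt W\le(1+o_P(1))\,2^{d/2}p\sqrt a .$$

For the reverse inequality, integrate only over the disjoint balls of radius $\min(Ls/2,\sqrt s)\gg s$ around the regular singletons, keeping on each ball the term of its own template.

**Part (b).** The translates of a Gaussian span a dense subspace of $L^2(\mathbb R^d)$, because its Fourier transform has no zeros. Approximating the normalized indicator of a small ball, we find a finite combination $f$ of unit-width Gaussians with $f^2>5\tau\|f\|^2$ on some closed ball $D$. By continuity, this remains true when the centers move within sufficiently small disjoint balls $D_1,\dots,D_k$.

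Enclose all these balls in one cube, and pack $Q$ with order $s^{-d}\asymp p$ disjoint copies of it scaled by $s$. Call a copy occupied if each of its balls $D_1,\dots,D_k$ contains a template. Each copy is occupied with probability bounded away from zero. Moving one template changes the number of occupied copies by at most one, so this number has variance $O(p)$ by the Efron–Stein inequality. Hence a fixed positive fraction of the copies is occupied, with probability tending to one.

Since $K(x)=\sup_{v\in V\setminus\{0\}}v(x)^2/\int_Qv^2$, for large $p$ we have $K\ge5\tau s^{-d}\ge4p$ on the ball $D$ of every occupied copy. These balls have total volume at least some $c(d,\tau)>0$. Therefore

$$2-2\sqrt{W/p}=\int_Q\big(\sqrt{K/p}-1\big)^2dx\ge c(d,\tau).$$

**Part (c).** In this part all functions are restricted to $Q$. Let $\mathcal P_\ell$ be the polynomials of total degree at most $\ell$, and take the largest $\ell$ with $N=\dim\mathcal P_\ell\le p$. Then $N\sim p$ and $\Lambda=\ell s^2\to\infty$.

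Put $Y=(t_j^\alpha)_{|\alpha|\le\ell,\ j\le N}$. Its determinant is a nonzero integer polynomial of degree at most $\ell$ in each of $dN$ variables. For every $z\in\mathbb C$ we have $\int_0^1\log|u-z|\,du\ge-2$. Integrating one variable at a time, and passing each time to the leading coefficient, gives

$$\mathbb E\log|\det Y|\ge-2d\ell N .$$

The singular values $\lambda_j$ of $Y$ are at most $N$, and $\mathbb E\sum\log(N/\lambda_j)\le C_0\ell N$ for some $C_0=C_0(d)$. For fixed $\varepsilon\in(0,1/4)$, the expected number below $e^{-C_0\ell/\varepsilon}$ is therefore at most $\varepsilon N$.

Put $m=\lceil\varepsilon\ell\rceil$ and $k=\ell-2m$. Restrict $v\in\mathbb R^N$ to be orthogonal to the right singular vectors of these small singular values, and to satisfy $(Yv)_\alpha=0$ for $k<|\alpha|\le\ell$. For large $p$, the expected number of conditions is at most $C\varepsilon N$.

With $h(x)=e^{-|x|^2/(2s^2)}$, the function $g_v=h\sum_jv_je^{t_j\cdot x/s^2}$ belongs to $V$, and $v\mapsto g_v$ is injective. Taylor expansion gives $g_v=h\,(f_v+R_v)$, where

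$$f_v=\sum_{|\alpha|\le k}\frac{(Yv)_\alpha}{\alpha!\,s^{2|\alpha|}}x^\alpha,\qquad |R_v|\le\sqrt N|v|\sum_{i>\ell}\frac{(d/s^2)^i}{i!}\le C^\ell\Lambda^{-\ell}|v| .$$

Expanding in Legendre polynomials shows that the coefficient vector of any $f\in\mathcal P_\ell$ has norm at most $C^\ell\|f\|$. Since $\alpha!\,s^{2|\alpha|}\le\Lambda^k$ for $|\alpha|\le k$, we obtain

$$\|f_v\|\ge C_\varepsilon^{-\ell}\Lambda^{-k}|v|,$$

where $C_\varepsilon$ denotes constants depending only on $d$ and $\varepsilon$.

Let $h_m$ be the Taylor polynomial of $h$ of degree $2m$. Then $h_mf_v\in\mathcal P_\ell$ and $|h-h_m|\le(C/(\varepsilon\Lambda))^{m+1}$. Consequently

$$\|g_v-hf_v\|+\|(h-h_m)f_v\|\le C_\varepsilon^\ell\Lambda^{-\varepsilon\ell}\|f_v\|,\qquad \|hf_v\|\ge e^{-d\ell/(2\Lambda)}\|f_v\| .$$

As $\Lambda\to\infty$, it follows that $\operatorname{dist}(g_v,\mathcal P_\ell)=o(\|g_v\|)$ uniformly over the restricted $v$. Extend an orthonormal basis of this space of functions $g_v$ to one of $V$, and apply (F3). Since $\varepsilon$ is arbitrary, (3) gives

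$$\sqrt W=\int_Q\sqrt{k_{\mathcal P_\ell}}\,dx+o_P(\sqrt p).$$

Finally, $k_{\mathcal P_\ell}(x)=\sum_{|\alpha|\le\ell}\prod_iL_{\alpha_i}(x_i)^2$, where the $L_j$ are the orthonormal Legendre polynomials on $[0,1]$. The measures $L_j(u)^2du$ converge weakly to $du/(\pi\sqrt{u(1-u)})$ [12]. All but $o(N)$ of the multi-indices have every entry above any fixed bound. Hence $k_{\mathcal P_\ell}\,dx/N$ converges weakly to the product of these arcsine laws. With the continuous function $\chi(x)=\prod_i(x_i(1-x_i))^{1/4}$, the Cauchy–Schwarz inequality gives

$$\frac1N\left(\int_Q\sqrt{k_{\mathcal P_\ell}}\,dx\right)^2\le\int_Q\chi\,\frac{k_{\mathcal P_\ell}}{N}\,dx\,\int_Q\frac{dx}{\chi}\ \longrightarrow\ \beta^d. \qquad ∎$$
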